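# WHAT SHAPE NET GIVES OPTIMAL GENERALIZATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many random examples are needed to find good weights for a net of linear threshold units. For $N$ nodes, $W$ weights and error $\epsilon$, Baum and Haussler gave an upper bound of $O(\frac{W}{\epsilon}\ln\frac{N}{\epsilon})$ and, for one hidden layer, a lower bound of $\Omega(\frac{W}{\epsilon})$. Later work showed that $\Theta(\frac{W}{\epsilon}\ln N)$ is the answer when the learner may return any classifier. We close the gap for learners that must return a choice of weights. With $n\ge4$ real inputs and one hidden layer of $k\ge2$ units, every such learner needs $\Omega(\frac{W}{\epsilon}\ln\frac{N}{\epsilon})$ examples. This remains true if the learner may add any number of layers above the first. For $n\ge6$ it remains true if the learner may instead widen the hidden layer to $R=\min(n,k)^{ck}$ units, where $c>0$ is a constant. If $\epsilon\ge e^{-R}$, it holds for every finite width. Yet two hidden layers, of $3k$ and $3$ units, suffice to remove the factor $\ln\frac1\epsilon$.

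## INTRODUCTION

A network is usually trained by fixing an architecture and adjusting its weights until the training examples are fitted. Baum and Haussler [bh89] showed that for threshold nets this achieves error $\epsilon$ from $O(\frac W\epsilon\ln\frac N\epsilon)$ examples, whatever their distribution. They proved that $\Omega(\frac W\epsilon)$ examples are necessary with one hidden layer, and posed the problem of closing the gap.

The factor $\ln N$ has since been accounted for. The VC dimension can be of order $W\ln N$, as shown by Maass [m94] for deeper nets and by Sakurai [s93] for one hidden layer. The work of Csikós, Kupavskii and Mustafa [ckm18] gives this order at every width once there are four inputs. Meanwhile Hanneke [h16] showed that a majority vote of fitted classifiers needs no factor $\ln\frac1\epsilon$, and three voters are now known to suffice [ahlz24], [rz26]. Thus an unrestricted learner needs $\Theta(\frac W\epsilon\ln N)$ examples.

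A vote of several nets, however, is not a choice of weights for the given net. Learners that stay within the given class are called *proper*. Bousquet, Hanneke, Moran and Zhivotovskiy [bhmz20] showed that a single threshold unit can be learned properly without the logarithm. Following an argument of [ds14], they also constructed special classes of VC dimension $d$ that require $\Omega(\frac d\epsilon\ln\frac1\epsilon)$ examples. Their lower bound for general classes contributes at most a term $\frac1\epsilon\ln\frac1\epsilon$, with no factor $d$. To our knowledge, it has remained open whether a careful choice of weights can beat the bound of [bh89].

We show that it cannot, and that two natural ways of enlarging the net do not help. Suppose the examples are classified by a net with $n$ inputs and one hidden layer of $k$ units, and let $W$ and $N$ refer to this net. Then $\Omega(\frac W\epsilon\ln\frac N\epsilon)$ examples are needed in each of the following cases.

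- The learner returns a net of the same architecture, and $n\ge4$ (Corollary 8).
- The learner returns a layered net of any depth and size whose first layer has at most $9k/8$ units, and $n\ge4$ (Theorem 7 and Corollary 8).
- The learner returns a net with one hidden layer of $K$ units, $n\ge6$, and either $K$ or $\ln\frac1\epsilon$ is at most $\min(n,k)^{ck}$ (Theorem 12).

For $n\ge k$, the last condition is best possible apart from the constant $c$.

These results say that simply fitting the examples is optimal, up to a constant factor, among all ways of choosing the weights. They also exhibit an advantage of depth that differs from those in [es16] and [powss24], where the target is itself hard for shallow nets to represent. Here the target is a small shallow net, and a deeper net still learns it from fewer examples. For $n\ge k$ and small $\epsilon$, the best shallow architecture needs $nk^{\Theta(k)}/\epsilon$ examples, while two hidden layers need $\Theta(nk\ln k)/\epsilon$.

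## DEFINITIONS

We write $\ln$ and $\log$ for logarithms to the bases $e$ and 2. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O$, $\Omega$ and $\Theta$ are also absolute. Throughout, $0<\epsilon\le1/8$ and $0<\delta\le1/100$.

Let $\theta(t)=1$ for $t>0$ and $\theta(t)=0$ otherwise, and let $\mathrm{sgn}=2\theta-1$. A *unit* on $\mathbb R^n$ is a function $\theta(w\cdot x-b)$. The class $F_{n,k}$ of nets with one hidden layer consists of the functions

$$\mathrm{sgn}\Big(a_0+\sum_{j=1}^k a_j\,\theta(w_j\cdot x-b_j)\Big).$$

This architecture has $N=k+1$ computation nodes and $W=k(n+2)+1$ weights. The class $B_{n,K}$ consists of all $\{-1,+1\}$-valued Boolean functions of $K$ units on $\mathbb R^n$. It contains every net in which only $K$ threshold units read the inputs, whatever lies above them.

An *example* is a pair $(x,y)\in\mathbb R^n\times\{-1,+1\}$. The *error* of $h$ under a distribution $D$ on examples is the probability that $h(x)\ne y$. We call $D$ *consistent* with a class $F$ if some member of $F$ has error zero. As usual, $\Delta_F(m)$ is the largest number of labelings that $F$ induces on $m$ points, and $VCdim(F)$ is the largest $m$ with $\Delta_F(m)=2^m$.

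For classes $F$ and $G$, let $m(F,G;\epsilon,\delta)$ be the least $m$ for which some algorithm, possibly randomized, has the following property. Given $m$ independent examples it returns a member of $G$, and for every $D$ consistent with $F$ the probability that the error exceeds $\epsilon$ is less than $\delta$. We omit $\delta$ when it equals $1/100$. The upper bounds use the customary measurability conventions.

## CONDITIONS SUFFICIENT FOR GENERALIZATION

We begin with the bounds against which our lower bounds will be measured.

**Theorem 1** ([bh89], Corollaries 2 and 4 and Theorem 3; part (c) is due to Vapnik):

(a) $VCdim(F_{n,k})\le2W\log(eN)$.

(b) If $m\ge\frac{64W}{\epsilon}\ln\frac{64N}{\epsilon}$, then with probability at least $1-8e^{-\epsilon m/32}$, every net in $F_{n,k}$ that misclassifies at most a fraction $\epsilon/2$ of $m$ random examples has error at most $\epsilon$.

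(c) For any class $F$, the probability that some member fits $m$ random examples and has error greater than $\epsilon$ is at most $8\Delta_F(2m)e^{-\epsilon m/4}$.

**Theorem 2** ([ahlz24], Section 2): Let $D$ be consistent with $F$, and fix a rule that selects a member of $F$ fitting a given sample. Apply the rule to two independent samples of size $m$. The probability, over the samples and a further random example, that both selected functions misclassify that example is at most $C\cdot VCdim(F)/m$.

**Corollary 3:** (a) If $G$ is the fully connected architecture with hidden layers of $3k$ and $3$ units, then $m(F_{n,k},G;\epsilon)\le C\frac W\epsilon\ln N$.

(b) If $T=(k+2)!+2$ and $K\ge kT$, then $m(F_{n,k},F_{n,K};\epsilon)\le CT^3\frac W\epsilon\ln N$.

*Proof:* Part (a) is the algorithm of [ahlz24]. The majority of three nets fitted to independent samples lies in $G$, and it errs only where two of them err. Apply Theorems 1(a) and 2 and Markov's inequality.

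For (b) we use the classical bound on weights [mu71]. Let $y(z)$, $z\in\{0,1\}^k$, be the function computed by an output node. The polyhedron defined by the inequalities $y(z)(a_0+\sum_j a_jz_j)\ge1$ is nonempty. It has a vertex, because the vectors $(1,z)$ span $\mathbb R^{k+1}$. At a vertex Cramer's rule gives $|a_j|\le(k+1)!$. So each $f\in F_{n,k}$ is the sign of an affine combination $\tilde f$ of its hidden units with $1\le|\tilde f|\le(k+2)!$ everywhere.

Fit $f_1,\dots,f_T$ to independent samples of size $m'$ and return $\mathrm{sgn}(\tilde f_1+\dots+\tilde f_T)\in F_{n,K}$. This net is correct wherever at most one $f_i$ errs. Its expected error is therefore at most $CT^2W\ln N/m'$, and Markov's inequality completes the proof.

The use of a nearly unanimous vote in (b) parallels the projection step of [bhmz20]. Both the width and the sample size in (b) are exponential in $k$. Theorem 12 will show that this cannot be avoided.

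## CONDITIONS NECESSARY AT ANY DEPTH

The known lower bounds come from the following theorem.

**Theorem 4** [ehkv89]: If $VCdim(F)\ge2$, then for every $G$,

$$m(F,G;\epsilon,\delta)\ge\max\Big(\frac{1-\epsilon}{\epsilon}\ln\frac1\delta,\ \frac{VCdim(F)-1}{32\epsilon}\Big).$$

By Theorem 7 of [bh89], $VCdim(F_{n,k})\ge2\lfloor k/2\rfloor n$. By Theorem 1 of [ckm18], unions of $k$ halfspaces in $\mathbb R^n$ have VC dimension at least $cnk\ln k$ when $n\ge4$, and these unions lie in $F_{n,k}$. Hence for $k\ge2$ and every $G$,

$$m(F_{n,k},G;\epsilon)\ge c\,\frac{nk}{\epsilon}\qquad(n\ge2),\tag{1}$$

$$m(F_{n,k},G;\epsilon)\ge c\,\frac{nk}{\epsilon}\ln k\qquad(n\ge4).\tag{2}$$

To go further we must use the restriction on the learner's output. We take a list of examples that no permitted output classifies well, and delete a small random part, the *hole*, so that the remainder is consistent with $F$. The learner must then place most of its mistakes in a part of the list that it never sees. This idea is from [ds14] and [bhmz20]. We need it in the following form.

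**Theorem 5:** Let $(\Omega,\mu)$ be a finite probability space, each of whose *entries* carries an example, with repetitions allowed. Let $E_h$ be the set of entries that $h$ misclassifies. Let $H$ be a random subset of $\Omega$ that never contains a certain fixed entry $\omega_0$. Suppose that for some $\beta>0$, $0<p\le1/2$ and $0<q\le1/4$:

(i) for every value of $H$, we have $\mu(H)\le p$ and $E_f\subseteq H$ for some $f\in F$;

(ii) for every fixed $h\in G$, the probability that $\mu(E_h\setminus H)\le\beta$ is at most $q$.

Then for every $\epsilon\le\beta$,

$$m(F,G;\epsilon)\ge\frac{\beta}{4p\epsilon}\ln\frac1q .$$

*Proof:* Put $\alpha=\epsilon/\beta$, and let $\mu'$ be $\alpha\mu$ plus a mass $1-\alpha$ at $\omega_0$. Let $D_H$ be $\mu'$ conditioned on $\Omega\setminus H$. By (i), $D_H$ is consistent with $F$, and on every entry

$$D_H\le\frac{\mu'}{1-\alpha p}\le e^{2\alpha p}\mu'.$$

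The error of $h$ under $D_H$ is at least $\alpha\mu(E_h\setminus H)$. So error at most $\epsilon$ implies $\mu(E_h\setminus H)\le\beta$.

Consider an algorithm that uses $m$ examples and always returns a member of $G$. If the sample is drawn from $\mu'$, the output $h$ is independent of $H$, and by (ii) the event $\mu(E_h\setminus H)\le\beta$ has probability at most $q$. If the sample is drawn from $D_H$, this event therefore has probability at most $qe^{2\alpha pm}$, averaged over $H$. For a successful algorithm that probability is at least $1/2\ge\sqrt q$. Thus $2\alpha pm\ge\frac12\ln\frac1q$.

Our first application uses slices formed by pairs of units, as in [b88]. We construct a planar set that a slice classifies almost correctly in many different ways.

**Lemma 6:** There is an absolute integer constant $z\ge2$ with the following property. For each integer $M\ge1$ there is a set $X\subset\mathbb R^2$ of 33 positive and $80zM$ negative points, with distinct first coordinates, and there are slices $S_1,\dots,S_M$, each of the form $\{ax_1+b<x_2\le ax_1+b'\}$, such that:

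(a) Each slice contains all the positive points and exactly $8z$ negative points. No negative point lies in two slices.

(b) No Boolean function of at most four units classifies $X$ correctly if all these units, with at most one exception, are functions of the same linear form.

*Proof:* Fix 33 positive points in the unit disc, no three collinear. Choose $z$ so that every triangle they span contains a closed disc of radius $1/z$. The negative points are the points on the boundary of the square $[-10M,10M]^2$ whose coordinates are multiples of $1/z$. Let

$$S_t=\Big\{-2<x_2-\frac{t\,x_1}{2M}\le2\Big\}.$$

This slice contains the unit disc. It meets the boundary of the square only in the two segments $x_1=\pm10M$, $\pm5t-2<x_2\le\pm5t+2$. This proves (a).

For (b), the units take at most 16 patterns of values, so three positive points share a pattern. The set $P$ of all points with that pattern is convex, and so contains a disc of radius $1/z$ lying in the unit disc. Take a nonzero vector $v$ on which the common linear form vanishes. Replacing $v$ by $-v$ if necessary, a move from a point of $P$ in the direction $v$ leaves the exceptional unit unchanged as well. So we may slide the disc inside $P$ until its center reaches the boundary of the square. It then contains a negative point, which the units cannot distinguish from a positive one.

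Finally, a small generic rotation makes the first coordinates distinct and preserves the other properties.

**Theorem 7:** If $n\ge2$, $k\ge2$ and $k\le K\le9k/8$, then

$$m(F_{n,k},B_{n,K};\epsilon)\ge c\,\frac{nk}{\epsilon}\ln\frac1\epsilon .$$

*Proof:* Let $M=\lfloor1/(2000z\epsilon)\rfloor$. If $M<256$, then $\epsilon$ is bounded below and (1) suffices. Assume $M\ge256$, so that $\ln M\ge c\ln\frac1\epsilon$.

We first work in the plane. Let $g=\lfloor k/2\rfloor$ and $X_1=\dots=X_g=X$. If $k$ is even let $X_0$ be empty. If $k$ is odd let $X_0$ consist of the positive point $(0,1)$ and the negative points $(\pm1,0)$. Choose distinct unit vectors $e_0,\dots,e_g$, let $e_j^\perp$ be a unit vector perpendicular to $e_j$, and put

$$\Phi_j(x_1,x_2)=(1+\sigma^2x_2)\,e_j+\sigma x_1\,e_j^\perp .$$

Call $\Phi_j(X_j)$, with the inherited labels, *cluster* $j$. A unit *splits* a cluster if it is not constant on it. For small enough $\sigma>0$ the following three statements hold.

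1. No unit splits three clusters. Its boundary line would pass within $O(\sigma)$ of three of the $e_j$, and no three of these are collinear. (Here and in the next item, the constant in $O(\sigma)$ may depend on $X$.)

2. If a unit splits clusters $i$ and $j$, with $i\ne j$, its composition with $\Phi_j$ agrees on $X_j$ with a unit depending only on $x_1$. Indeed, its boundary passes within $O(\sigma)$ of $e_i$ and $e_j$, and $(e_i-e_j)\cdot e_j\ne0$. So its normal $w$, scaled to length one, has $|w\cdot e_j^\perp|$ bounded below as $\sigma\to0$. Since the first coordinates in $X_j$ are distinct, $w\cdot\Phi_j$ orders $X_j$ by increasing or decreasing $x_1$.

3. Consider any of the halfplanes $x_2>ax_1+b$ that define the slices, or the halfplane $x_2>1/2$. Its image under $\Phi_j$ is the set of $\xi$ with $(e_j-\sigma ae_j^\perp)\cdot\xi>1+\sigma^2b$. This set misses the other clusters, because $e_j\cdot e_i<1$ for $i\ne j$. It can be written in the form $w\cdot\xi>1$.

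Now take any function in $B_{2,K}$. Give each of its units one credit, divided equally among the clusters it splits. A cluster receiving less than $5/2$ gets either two whole shares, or one whole share and at most two halves, or at most four halves. By statement 2 and Lemma 6(b), such a cluster with $j\ge1$ is not correctly classified. Similarly, for odd $k$, cluster 0 must receive at least one credit to be correctly classified, since a single threshold on $x_1$ does not separate $X_0$. Hence if cluster 0 is correctly classified, the number of correctly classified clusters with $j\ge1$ is at most

$$\tfrac25\big(K-(k-2g)\big)\le\tfrac25\big(2g+\lfloor k/8\rfloor\big)\le\tfrac9{10}\,g.\tag{3}$$

Next let $\ell=\lfloor n/2\rfloor$, and place a copy of this configuration in each of $\ell$ coordinate planes of $\mathbb R^n$ that use disjoint pairs of coordinates. For each plane and each $j\ge1$, form a *block* listing cluster $j$ and cluster 0 of that plane. There are $d=\ell g$ blocks, all of the same size $T$, with $80zM\le T\le100zM$. Let $\mu$ be uniform on their disjoint union $\Omega$. Independently in each block, choose one of the $M$ slices uniformly and put its negative points into $H$. Then $\mu(H)=p$, where $p=8z/T\le1/2$.

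To verify condition (i) of Theorem 5, consider one plane. For each chosen slice take the two units of statement 3, with output weight $+1$ for the lower boundary and $-1$ for the upper. If $k$ is odd, add the unit $x_2>1/2$ for cluster 0, with output weight $+1$. With $a_0=-1/2$, this net of $k$ units errs only on the hole. Its hidden thresholds all equal 1, and its output weights do not depend on the plane. Concatenating corresponding weight vectors from the $\ell$ planes gives the required member of $F_{n,k}$.

To verify (ii), fix $h\in B_{n,K}$. By (3), $h$ errs in at least a tenth of the blocks of each plane; if it errs on cluster 0, it errs in all of them. Mark one misclassified entry in each of $r=\lceil d/10\rceil$ blocks. These entries fall into $H$ independently, each with probability at most $1/M$. Let $\beta=1/(20T)$, and note that $\beta\ge\epsilon$. If $\mu(E_h\setminus H)\le\beta$, then at most $d/20\le r/2$ marked entries lie outside $H$. This has probability at most

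$$2^rM^{-r/2}\le M^{-r/4}\le1/4.$$

Theorem 5, with $q=M^{-r/4}$, gives the lower bound $r\ln M/(2560z\epsilon)$. Since $r\ge cnk$, the proof is complete.

We can now close the gap left in [bh89].

**Corollary 8:** Let $k\ge2$, and let either $n\ge4$, or $n\in\{2,3\}$ and $\epsilon\le1/k$. Then

$$m(F_{n,k},F_{n,k};\epsilon,\delta)=\Theta\Big(\frac W\epsilon\ln\frac N\epsilon+\frac1\epsilon\ln\frac1\delta\Big).$$

The same holds for any output class between $F_{n,k}$ and $B_{n,\lfloor9k/8\rfloor}$.

*Proof:* The upper bound is Theorem 1(b). For the lower bound take the largest of the bounds in Theorem 4, Theorem 7 and (2). When $\epsilon\le1/k$, the bound (2) is not needed.

The assumption $k\ge2$ is necessary, by the result of [bhmz20] for a single unit. For several hidden layers we find that, as $\epsilon\to0$, only the first layer matters.

**Corollary 9:** Let $F$ be a layered threshold architecture of any depth, fully connected between consecutive layers, with $n\ge2$ inputs and $k\ge2$ units in its first hidden layer. For all $\epsilon$ below a bound depending only on $n$ and $k$,

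$$m(F,F;\epsilon)=\Theta\Big(\frac{nk}{\epsilon}\ln\frac1\epsilon\Big).$$

*Proof:* Later layers can copy the value of one node in the second layer, so $F_{n,k}\subseteq F\subseteq B_{n,k}$. Theorem 7 gives the lower bound. By Sauer's lemma, $\Delta_F(2m)\le2^{2^k}(2m)^{(n+1)k}$ for $2m\ge n+1$. With $m=\lceil\frac{5(n+1)k}{\epsilon}\ln\frac1\epsilon\rceil$, the probability in Theorem 1(c) tends to zero with $\epsilon$.

## CONDITIONS NECESSARY AT ANY WIDTH

The proof of Theorem 7 depends on the learner being short of units. Against a very wide net we use a different weakness: the output node can only add. We will force the net to behave as a sum of functions of one variable each, and then use the examples to impose linear inequalities on these functions.

Fix positive integers $s$ and $L$, and let $U=\{-L,\dots,L\}^s$. An *assignment* $\gamma$ consists of $s$ odd functions $\gamma_i:\{-L,\dots,L\}\to\mathbb R$. We call $\gamma_i(1),\dots,\gamma_i(L)$ the *variables of group* $i$. A *jump* is a pair $(i,t)$ with $1\le t\le L$ and $\gamma_i(t)\ne\gamma_i(t-1)$. A *test* is a vector $u\in U$, and $\gamma$ *passes* it if $\sum_i\gamma_i(u_i)>0$. Thus any strict homogeneous inequality with coefficients $\pm1$ and at most one variable from each group is a test.

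The next lemma uses widely separated scales. Such scales were used to make halfspaces imitate boxes in [pt13] and [ckm18]. Local obstructions to representation by one hidden layer were studied in [bkp96].

**Lemma 10:** For every positive integer $\Lambda$ there are numbers $\rho_\lambda>0$ and $0<\xi_\lambda<1$, for $1\le\lambda\le\Lambda$, such that the maps

$$\phi_\lambda:U\to\mathbb R^{2s},\qquad\phi_\lambda(u)=\big(\rho_\lambda^{\,i},\ \rho_\lambda^{\,i}(u_i+\xi_\lambda)\big)_{i=1}^s$$

have the following property. For any unit on $\mathbb R^{2s}$, and all but at most $(s+1)^2$ values of $\lambda$, the composition of the unit with $\phi_\lambda$ is a monotone function of a single coordinate of $u$, possibly constant.

*Proof:* Put

$$\kappa=\frac1{5(L+1)(\Lambda+1)},\qquad Q=2(s/\kappa)^2,\qquad\rho_\lambda=Q^\lambda,\qquad\xi_\lambda=\frac{\lambda}{\Lambda+1}.$$

The argument of the unit at $\phi_\lambda(u)$ is $\sum_{i=0}^s\rho_\lambda^iA_i(u_i+\xi_\lambda)$, where the $A_i$ are affine functions independent of $\lambda$, $A_0$ is constant, and $u_0=0$. Let $M_i$ be the maximum of $|A_i|$ on $[-L-1,L+1]$. We ignore indices with $M_i=0$. If none remain, the unit is constant.

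The numbers $t+\xi_\lambda$, for integers $|t|\le L$, are at least $1/(\Lambda+1)$ apart. If $|A_i|\le\kappa M_i$ at two of them, the slope of $A_i$ has magnitude at most $2\kappa M_i(\Lambda+1)$. This gives the contradiction

$$M_i\le\kappa M_i\big(1+4(L+1)(\Lambda+1)\big)<M_i.$$

So after discarding at most one $\lambda$ for each $i$, we have $|A_i(u_i+\xi_\lambda)|>\kappa M_i$ for all $u$.

For $i>j$, the ratio $\rho_\lambda^iM_i/(\rho_\lambda^jM_j)$ grows by a factor of at least $Q$ when $\lambda$ increases by one. It therefore lies in $[\kappa/s,\,s/\kappa]$ for at most one $\lambda$, which we also discard. In all, at most $(s+1)^2$ values have been discarded.

For any remaining $\lambda$, let $i$ maximize $\rho_\lambda^iM_i$. At every $u$, term $i$ exceeds $\kappa\rho_\lambda^iM_i$ in magnitude, and each other term is smaller than $(\kappa/s)\rho_\lambda^iM_i$ in magnitude. Hence the unit takes the value $\theta(A_i(u_i+\xi_\lambda))$.

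We also need a few tests that force one variable to be far larger than another. This is the phenomenon of threshold gates with large weights [hå94], [av97]. We use the theorem of Alon and Vu [av97] that there are invertible $b\times b$ matrices with entries in $\{0,1\}$ whose inverses have an entry of magnitude $b^{(1/2+o(1))b}$.

**Lemma 11:** There is an absolute constant $c_0>0$ such that, for integers $3\le s\le g<L$, there is a satisfiable system of at most $g+1$ tests in at most $g+1$ variables with the following property. Two variables $v$ and $V$ of group 3 satisfy $v>0$ and $V\ge s^{c_0g}v$ in every solution. The variables used form an initial segment of each group.

*Proof:* We describe a *stage* which takes a positive variable $x$ of group 3 and forces a new variable $x'$ of group 3 to be much larger. It uses at most $s$ new variables and $s$ tests.

For $s$ above an absolute constant, choose an invertible $0,1$ matrix $A$ of order $s-1$ whose inverse has an entry of magnitude at least $s^{s/3}$. By permuting the columns of $A$, assume this entry is in the first row. Let $\tau_i=\mathrm{sgn}((A^{-1})_{1i})$. Take new variables $y_1,\dots,y_{s-1}$, one from each group other than 3, and impose

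$$\tau_i(Ay)_i>x\quad(1\le i\le s-1),\qquad x'>y_1 .$$

These tests are satisfied by $y=2xA^{-1}\tau$ and $x'=y_1+1$. In any solution,

$$x'>y_1=\sum_i|(A^{-1})_{1i}|\,\tau_i(Ay)_i\ge s^{s/3}x.$$

For the finitely many smaller $s$, take $y_1$ and $y_2$ from groups 1 and 2, and impose $y_1>x$, $y_2>x$ and $x'>y_1+y_2$. These tests are satisfiable and force $x'>2x$.

In both cases $x'\ge s^{2c_0s}x$ for a suitable $c_0$. Begin with the test $v>0$ and chain $\lfloor g/s\rfloor\ge g/(2s)$ stages, always taking the first unused variable of a group. Let $V$ be the output of the last stage.

**Theorem 12:** There is an absolute constant $c_1>0$ such that the following holds for $n\ge6$ and $K\ge k\ge2$, with $R=\min(n,k)^{c_1k}$.

(a) If $K\le R$ or $\epsilon\ge e^{-R}$, then $m(F_{n,k},F_{n,K};\epsilon)\ge c\frac W\epsilon\ln\frac N\epsilon$.

(b) If $\epsilon<e^{-R}$, then $m(F_{n,k},F_{n,K};\epsilon)\ge c\frac W\epsilon R$.

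*Proof:* Let $J^*=\ln\frac1\epsilon$ if $K\le R$, and $J^*=\min(\ln\frac1\epsilon,R)$ otherwise. In view of (2), it suffices to prove the lower bound $cnkJ^*/\epsilon$. That bound follows from (2) if $J^*\le34+2\log k$, so assume the contrary.

Choose $c_1\le c_0/64$ so small that $R<2$ whenever $k<24$. Our assumption then forces $k\ge24$. Let $J$ be the largest even integer not exceeding $J^*$. Then

$$J\ge32,\qquad J\ge2\log k,\qquad\min(K,J)\le R,\qquad\epsilon\le e^{-J}\le2^{-J-3}.$$

Put

$$g=\lfloor k/8\rfloor,\qquad s=\min(g,\lfloor n/4\rfloor+2),\qquad\ell=\max(1,\lfloor n/8\rfloor).$$

We have $3\le s\le g$ and $4\ell+2(s-2)\le n$. Also $g\ge k/16$ and $s^4\ge16s\ge\min(n,k)$, so $s^{c_0g}\ge R$.

*The tests.* Let $t_j=g+2+j2^J$ for $0\le j\le g$, and let $L=t_g$. Bisect each interval $[t_{j-1},t_j]$ repeatedly, down to intervals of length one. This gives $g$ binary trees of depth $J$, each with $T=2^{J+1}-1$ nodes. Every node $[a,b]$ has two *node tests*,

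$$\gamma_1(b)-\gamma_2(a)<v,\qquad\gamma_2(b)-\gamma_1(a)<v.$$

A node *fails* if either of its tests fails. The *fixed tests* are those of Lemma 11, together with

$$\gamma_1(b)-\gamma_2(a)>V,\qquad\gamma_2(b)-\gamma_1(a)>V$$

for each root $[a,b]$. There are at most $3g+1\le4g$ fixed tests. We need two facts about this system.

**(A)** *Choose a path from root to leaf in each tree. Some assignment with at most $4g$ jumps passes all fixed tests and all node tests off these paths.*

Start from one solution of Lemma 11, the same for every choice of paths. On $[t_0,L]$ let $\gamma_1=\gamma_2$ start at zero, rise by $V+1$ across each chosen leaf, and otherwise stay constant. Give every remaining variable the value of its predecessor. The required tests are passed, and there are at most $(g+1)+2+2g\le4g$ jumps. The choice of paths affects only the positions of the $2g$ jumps at the leaves.

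**(B)** *If an assignment with at most $K$ jumps passes the fixed tests, then at least $J$ nodes of every tree fail.*

Suppose fewer than $J$ nodes of some tree fail. Then every path from root to leaf contains a passing node, so the passing nodes with no passing ancestor tile the root interval. They are the leaves of a binary tree whose internal nodes all fail, so there are at most $J$ of them. The increment of $\gamma_1+\gamma_2$ across each is less than $2v$, and it is nonzero across at most $K$ of them. The increment across the root is therefore at most

$$2v\min(K,J)\le2vR\le2V.$$

The fixed tests at the root say that it exceeds $2V$, a contradiction.

*The examples.* We make $\ell$ copies of the system. Each copy has four private coordinates of $\mathbb R^n$ for groups 1 and 2. All copies share $2(s-2)$ coordinates for the other groups. Apply Lemma 10 with $\Lambda=2\ell K(s+1)^2$. Let $\phi_{r,\lambda}(u)\in\mathbb R^n$ equal $\phi_\lambda(u)$ in the coordinates of copy $r$, and zero elsewhere.

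An entry of $\Omega$ consists of a scale $\lambda$, a copy $r$, a test $u$ of the system and a sign $y$. It carries the example $(\phi_{r,\lambda}(yu),y)$. Under $\mu$ these four components are independent, and $\lambda$, $r$ and $y$ are uniform. With probability $1/2$ the test is a uniform fixed test, and otherwise it is a uniform node test.

There are $d=\ell g$ trees in all. Choose a path from root to leaf in each, uniformly and independently. Let $H$ consist of the entries whose test is a node test on a path chosen for their copy. Then $\mu(H)=(J+1)/(2T)\le p$, where

$$p=J/T\le2^{-J/2}\le1/k.$$

*Condition (i) of Theorem 5.* For any assignment,

$$\sum_i\gamma_i(u_i)=\sum_{\text{jumps }(i,t)}\big(\gamma_i(t)-\gamma_i(t-1)\big)\big(\mathbf 1[u_i\ge t]-\mathbf 1[u_i\le-t]\big).$$

If $(x,x')$ are the coordinates of $\phi_\lambda(u)$ for group $i$, the two indicators equal $\theta(x'-tx)$ and $\theta((1-t)x-x')$, for every $\lambda$. Thus in one copy, the sum belonging to the assignment in (A) is computed with at most $8g\le k$ hidden units.

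The jumps in different copies correspond to one another and have the same sizes. For jumps in the shared groups the units are identical. For a jump in group 1 or 2, add the corresponding linear forms over all copies. This does no harm, since the private coordinates of one copy vanish on the examples of every other. We obtain a single net in $F_{n,k}$. Because the $\gamma_i$ are odd, it correctly classifies both examples of each passed test, and so it errs only in $H$.

*Condition (ii) of Theorem 5.* Fix $h\in F_{n,K}$. Apply Lemma 10 to each of its $K$ units restricted to each of the $\ell$ copies. At least half of the scales are exceptional for none of these. Call such scales *good*. For a good $\lambda$ and any copy $r$,

$$h(\phi_{r,\lambda}(u))=\mathrm{sgn}\Big(a_0+\sum_{j=1}^Ka_j\psi_j(u_{i_j})\Big),$$

where the $\psi_j$ are monotone and $\{0,1\}$-valued. Define an assignment, depending on $r$ and $\lambda$, by

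$$\gamma_i(t)=\sum_{j:\,i_j=i}a_j\big(\psi_j(t)-\psi_j(-t)\big).$$

Each $\psi_j$ changes value at most once, so $\gamma$ has at most $K$ jumps. If $h$ is correct on both examples of a test $u$, the argument of $\mathrm{sgn}$ is larger at $u$ than at $-u$, and hence $\gamma$ passes $u$. So every failed test supplies a misclassified entry.

Fix a good $\lambda$, and let $\mu_\lambda$ be $\mu$ conditioned on this scale. Under $\mu_\lambda$, an entry with a node test has mass $1/(8dT)$, and an entry with a fixed test has mass at least $1/(16d)$.

In each copy whose assignment passes the fixed tests, use (B) to mark $J$ failing nodes in every tree. The marks do not depend on $H$. Call such a tree *lucky* if more than $J/2$ of its marked nodes lie on its chosen path. The path must then contain a marked node of depth at least $J/2$. Hence each tree is lucky with probability at most $J2^{-J/2}$, independently of the others. All other trees, including those in copies that fail a fixed test, are *unlucky*.

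In a copy that passes the fixed tests, each unlucky tree contributes at least $(J/2)/(8dT)=p/(16d)$ to $\mu_\lambda(E_h\setminus H)$. A copy that fails a fixed test contributes at least $1/(16d)\ge g\cdot p/(16d)$, which accounts for all $g$ of its trees. It follows that $\mu_\lambda(E_h\setminus H)\le p/32$ only if at least $d/2$ trees are lucky. Since $J\ge32$, this has probability at most

$$2^d\big(J2^{-J/2}\big)^{d/2}\le2^{-dJ/8}.$$

Finally let $\beta=p/128$, so that $\beta\ge2^{-J-3}\ge\epsilon$. If $\mu(E_h\setminus H)\le\beta$, then at most a quarter of the scales have $\mu_\lambda(E_h\setminus H)>p/32$. So at least a quarter of all scales are good and have $\mu_\lambda(E_h\setminus H)\le p/32$. By Markov's inequality this has probability at most

$$4\cdot2^{-dJ/8}\le2^{-dJ/16}\le1/4.$$

Theorem 5, with $q=2^{-dJ/16}$, gives the lower bound $dJ\ln2/(8192\epsilon)\ge cnkJ^*/\epsilon$, as required.

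Comparing this with the upper bounds, we obtain:

**Corollary 13:** (a) If $n\ge6$, $K\ge k\ge2$ and $\min(K,\ln\frac1\epsilon)\le R$, then

$$m(F_{n,k},F_{n,K};\epsilon,\delta)=\Theta\Big(\frac W\epsilon\ln\frac N\epsilon+\frac1\epsilon\ln\frac1\delta\Big).$$

(b) If $n\ge k$, $k$ exceeds an absolute constant, and $\epsilon<e^{-R}$, then

$$\min_{K\ge k}\ m(F_{n,k},F_{n,K};\epsilon)=\frac{n\,k^{\Theta(k)}}{\epsilon}.$$

Moreover, for such $n$ and $k$, the least $K\ge k$ for which $\epsilon\, m(F_{n,k},F_{n,K};\epsilon)$ stays bounded as $\epsilon\to0$ is $k^{\Theta(k)}$.

*Proof:* Part (a) follows from Theorems 1(b), 4 and 12(a). In (b), the lower bound on the sample size is Theorem 12(b), and the lower bound on $K$ follows from Theorem 12(a). Both upper bounds are given by Corollary 3(b).

## CONCLUSION

For one hidden layer of threshold units with at least four real inputs, the sample size of Baum and Haussler is necessary as well as sufficient, up to a constant factor, for any method of choosing the weights. Adding layers alone does not reduce it. With six or more inputs, adding width alone reduces it only when the width is exponential in $k$ and the error is doubly exponentially small. Tripling the width and adding one layer removes the factor $\ln\frac1\epsilon$.

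These are worst case statements, and our constants are crude. In Theorem 12 the width $K$ may be any function of $n$, $k$, $\epsilon$ and the sample size, but the hard distribution depends on $K$, and its coordinates range over very many orders of magnitude. We have not proved corresponding bounds for Boolean inputs or for sigmoid units in the first layer. Corollary 8 does not cover $n=2,3$ with $\epsilon>1/k$, and Theorem 12 does not cover $n<6$. It also remains to find how wide the first layer of a deep net must be for the logarithm to disappear. The answer lies between $9k/8$ and $3k$.
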